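# Generative Conformal Prediction with Geometric Coverage Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative conformal prediction builds uncertainty sets from balls centered at model samples. The ORCA method of Zheng and Zhu ranks the samples by nearest-neighbor distance and optimizes one radius per rank. Their main asymptotic theorem asserts that the resulting set converges to the oracle highest-density region. We show that this theorem is false as stated, so it has no proof at full strength. It fails for a linear density on $[0,1]$, with an exact generator and no covariates. We then recover its conclusion by changing only the allocation stage: the radii must decay geometrically with rank, up to a factor of two. Under this constraint, convergence holds at every input, in every dimension, and with no relation among the sample sizes. The proof is short and rests on one observation: on a logarithmic scale, the nonconformity score of a response measures the probability of the region where the density is higher.

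## 1 Introduction

Conformal prediction turns any predictive model into a set-valued predictor with guaranteed marginal coverage [1]. The natural benchmark for its efficiency is the highest-density region (HDR), the smallest set with the required conditional probability. When the model only produces samples, one may ask whether a calibrated union of balls around those samples can reach this benchmark.

Zheng and Zhu [2] propose such a construction, Optimized Ranking and Coverage Allocation (ORCA), and state that it converges to the HDR (their Theorem 3.5). Their argument passes through exact recovery of the density ordering, uniform convergence of empirical quantiles, consistency of an optimizer of growing dimension, and a first-order analysis of that optimizer.

Our aim was a simpler proof of this theorem. **We do not prove it as stated, because it is false.** We instead prove the same conclusion for a corrected allocation stage. The contributions are:

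1. *Counterexamples.* ORCA can miss the HDR under all the assumptions of [2]. Neither a large exploration sample nor a perfect density ranking is enough to prevent this (Theorem 4.1).
2. *A corrected theorem.* We keep the ranking, the union of balls and the calibration, and add one constraint on the radii. The set then converges to the HDR under the distributional assumptions used in [2] (Theorem 3.3).
3. *An elementary proof.* The convergence proof needs only Lebesgue differentiation, Chebyshev's inequality and the standard limit theorems of integration. It uses no uniform law of large numbers and no analysis of an optimizer.

**Related Work.** Calibrated unions of balls around generated samples come from probabilistic conformal prediction (PCP) [3]. Its variant HD-PCP discards low-density samples using an explicit density. Nearest-neighbor ranking with rank-dependent radii is due to [2], the work closest to ours. Yang et al. [4] relate PCP to an undersmoothed kernel estimate and argue that it does not recover the HDR. Our counterexamples concern optimized radii, and they use vacancy calculations of the kind familiar from coverage processes [5]. The difference between marginally and conditionally optimal sets, which drives one of them, is discussed in [6].

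The limit of our score is the oracle score of HPD-split [7]. Related scores computed from samples appear in [8], and Ohn [9] gives a minimax theory for density-based conformal sets. Consistency of nearest-neighbor density estimates, including averaged versions, is classical [10, 11]. The idea that nearest-neighbor ranks estimate the probability content of level sets comes from anomaly detection [12, 13]. We reprove the small part of this theory that we need. Our addition is the geometric profile, which lets a single rescaling of the radii select the correct level set at all inputs.

## 2 Preliminaries

Fix $\alpha\in(0,1)$. Let $\mu$ be Lebesgue measure, and let $\mathcal Y\subset\mathbb R^d$ be a compact domain, meaning the closure of a bounded connected open set. We write "whp" for "with probability tending to one."

Call an input $x$ *regular* if the following hold.

- The density $p(\cdot\mid x)$ is continuous on $\mathcal Y$ and bounded away from $0$ and $\infty$.
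- There is a largest cutoff $\tau(x)$ for which $L(x)=\{y:p(y\mid x)\ge\tau(x)\}$ has conditional probability $1-\alpha$.
- The level set $\{y:p(y\mid x)=\tau(x)\}$ is $\mu$-null.

The set $L(x)$ is the HDR. Throughout, the data are i.i.d., almost every input is regular, and the generator draws from $p(\cdot\mid x)$. These assumptions are taken from the statement and proof of Theorem 3.5 in [2]. The null level set and the i.i.d. condition appear in its proof.

*The ORCA procedure.* The method has three stages.

1. **Ranking.** For each data or test input $x$, draw fresh samples $Z_1,\dots,Z_K$. Let $R_j(z)$ be the $j$-th smallest of the distances $\|z-Z_k\|$, and let $\bar R_m(z)=m^{-1}\sum_{j\le m}R_j(z)$. Order the samples as $Z_{(1)},\dots,Z_{(K)}$ by increasing $\bar R_m$, breaking ties by index. For $q\in[0,\infty)^K$, put
$$
\mathcal C_q(x)=\bigcup_{r=1}^K\{y\in\mathcal Y:\|y-Z_{(r)}\|\le q_r\}.
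$$

2. **Allocation.** For each of $n_1$ exploration points, let $E_{i,r}$ be the distance from $Y_i$ to its own rank-$r$ sample. Let $Q$ solve
$$
\min_{q\ge0}\ \sum_{r=1}^K q_r^d
\quad\text{s.t.}\quad
\#\{i:E_{i,r}\le q_r\text{ for some }r\}\ge(1-\alpha)n_1. \tag{1}
$$
Every optimal radius is zero or an observed distance, so (1) is the problem solved by the mixed-integer program of [2].

3. **Calibration.** Define $S(x,y)=\min_{r:Q_r>0}\|y-Z_{(r)}\|/Q_r$. Let $\hat t$ be the $k$-th smallest of $n_2$ calibration scores, where $k=\lceil(1-\alpha)(n_2+1)\rceil$. Return $\hat{\mathcal C}(x)=\mathcal C_{\hat tQ}(x)$, or $\mathcal Y$ if $k>n_2$.

*The convergence claim.* Theorem 3.5 of [2] asserts that if $K,n_1,n_2,m\to\infty$ and $m/K\to0$, then for any given $x$,
$$
\mu\bigl(\hat{\mathcal C}(x)\,\triangle\,L(x)\bigr)\to0\quad\text{in probability}. \tag{2}
$$

## 3 Proposed Method

We leave Stages 1 and 3 unchanged and constrain Stage 2. All proofs are in Appendix A.

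### 3.1 Geometric Coverage Allocation

Put $w=m^{1/(2d)}$, so that $w\to\infty$ and $w/m^{1/d}\to0$. We require that, for some $c>0$,
$$
c\,w^{-r/K}\le Q_r\le 2c\,w^{-r/K},\qquad r=1,\dots,K. \tag{3}
$$
Both $Q$ and $c$ may depend on the exploration data in any way. The simplest choice is $Q_r=w^{-r/K}$, which needs no exploration data. One may also keep the optimization (1) and add (3), which is linear in the variables $Q_r^d$ and $c^d$.

The motivation is as follows. Balls much larger than the sample spacing $K^{-1/d}$ fill the region where they lie, while much smaller balls cover almost none of it. Under (3), the radii pass from one regime to the other within a vanishing fraction of the ranks. Rescaling them moves the rank at which this happens.

### 3.2 Conformal Calibration

The finite-sample guarantee of [2, Theorem 3.3] is correct. It follows from the standard split conformal argument [1], with or without (3).

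**Theorem 3.1 (Validity).** *Suppose $Q\ne0$ is independent of the calibration and test points and their generated samples. If those points are exchangeable, then $\Pr(Y_{\rm test}\in\hat{\mathcal C}(X_{\rm test}))\ge1-\alpha$.*

### 3.3 Asymptotics and the Oracle Limit

Write the score of the geometric profile on a logarithmic scale:
$$
T(x,y)=\log_w\Bigl(K^{1/d}\min_r\,w^{r/K}\|y-Z_{(r)}\|\Bigr).
$$
Let $G_x(s)=\Pr\bigl(p(Y\mid x)\ge s\mid X=x\bigr)$ be the probability of the region with density at least $s$.

**Proposition 3.2 (The Score Measures Probability Content).** *Let $x$ be regular, $m\to\infty$ and $m/K\to0$. For almost every $y\in\mathcal Y$ and all $s,\varepsilon>0$,*
$$
\begin{aligned}
p(y\mid x)>s&\implies T(x,y)\le G_x(s)+\varepsilon\quad\text{whp},\\
p(y\mid x)<s&\implies T(x,y)\ge G_x(s)-\varepsilon\quad\text{whp}.
\end{aligned}
$$

**Theorem 3.3 (Convergence to the HDR).** *Suppose $Q$ satisfies (3). If $K,n_2,m\to\infty$ and $m/K\to0$, then for every regular $x$,*
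$$
\mathbb E\,\mu\bigl(\hat{\mathcal C}(x)\,\triangle\,L(x)\bigr)\to0.
$$
*In particular, (2) holds. No condition is placed on $n_1$ or on the relative growth of $K$ and $n_2$.*

By Proposition 3.2, the threshold $T\le1-\alpha$ asymptotically selects the HDR at every input. To prove the theorem, it remains to check that calibration finds this threshold.

## 4 Counterexamples

We now return to the unconstrained program (1). A *ranking rule* is any measurable way of ordering the generated samples using only those samples and the input.

**Theorem 4.1 (Failure of Unconstrained Allocation).** *Fix any $\alpha\in(0,1)$, let $Q$ solve (1), and let $K,n_1,n_2\to\infty$. In each setting below, $d=1$, all inputs are regular, and (2) fails at an input of positive probability.*

*(a) $X$ is constant, $p(y)=1+\alpha(y-\tfrac12)$ on $[0,1]$, and $K/n_1^4\to\infty$. The ranking rule is arbitrary.*

*(b) $X$ takes two values, the conditional densities are suitable smooth monotone functions on $[0,1]$, and $K/n_1\to0$. The ranking rule is arbitrary.*

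*(c) $X$ is constant, $p(y)=(1+|y|)/3$ on $[-1,1]$, and $K/n_1\to0$. The samples are ranked by their true density.*

Each of (a) and (b) refutes Theorem 3.5 of [2]. For a concrete instance of (a), take $n_1=n_2=n$, $K=n^5$ and $m=\lceil\sqrt K\rceil$. This choice also satisfies $\log K/n_1\to0$, which the proof in [2] uses.

The three parts identify different obstacles. In (a), the optimizer overfits by spending a separate rank on each exploration point that it covers. In (b), it gives up coverage at an expensive input, since the constraint in (1) is only marginal. In (c), randomly placed balls of bounded total volume leave holes. The first-order argument in Step 2 of the proof in [2] overlooks these holes, so that step fails even if exact density ordering is granted.

**Remark 4.2 (Exact Ordering).** Proposition 3.4 of [2], which asserts exact ordering whp, is also false. Let $p$ be strictly increasing on $[0,1]$, and write the samples as $z_1>z_2>\cdots$. For $m\ge3$,
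$$
m\bar R_m(z_2)\le\sum_{j\le m}|z_2-z_j|=m\bar R_m(z_1)-(m-2)(z_1-z_2).
$$
Thus the sample of highest density is almost surely not ranked first. Our proof of Theorem 3.3 needs ranks only up to an error of $o(K)$.

## 5 Discussion and Future Work

Nearest-neighbor ranks and one conformal rescaling suffice to recover the conditional HDR, but minimizing the sum of the ball volumes can prevent this. Theorem 3.3 concerns the constrained method and should not be read as a guarantee for the original one.

Two questions remain. First, we neither prove nor refute (2) for the original nearest-neighbor method when $X$ is constant and $K/n_1\to0$ are both added as hypotheses. Theorem 4.1(c) refutes it there only for the ideal ranking. Second, our proof discards a score error of order $1/\log m$, so convergence may be slow. We make no claim about efficiency at small $K$, and our results do not contradict the experiments in [2].

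## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Assume $k\le n_2$, since otherwise the output is $\mathcal Y$. Given $Q$, the $n_2+1$ calibration and test scores are exchangeable. If the test response is missed, its score strictly exceeds at least $k$ of the others. At most $n_2+1-k$ scores can have this property. Hence the miss probability is at most $(n_2+1-k)/(n_2+1)\le\alpha$. ∎

### A.2 Proof of Proposition 3.2

Drop $x$ from the notation and extend $p$ by zero outside $\mathcal Y$. Let $v$ be the volume of the unit ball, and define
$$
f(z)=(K/m)^{1/d}\bar R_m(z),\qquad g(s)=\frac{d}{d+1}(vs)^{-1/d}.
$$
The function $g$ is strictly decreasing. Let $y\in\mathcal Y$ be a Lebesgue point of $p$, as almost every $y$ is.

**Step 1: Nearest-neighbor distances.** Let $N(u)$ count the samples within distance $u(m/K)^{1/d}$ of $y$. It is binomial with mean $m(vp(y)u^d+o(1))$. By Chebyshev's inequality, $N(u)/m\to vp(y)u^d$ in probability. Since $(K/m)^{1/d}R_j(y)=\int_0^\infty\mathbf 1\{N(u)<j\}\,du$,
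$$
f(y)=\int_0^\infty\Bigl(1-\frac{N(u)}m\Bigr)_+du
\ \xrightarrow{\ \mathbb P\ }\
\int_0^\infty\bigl(1-vp(y)u^d\bigr)_+du=g(p(y)). \tag{4}
$$
To justify the limit, fix $u_0$ with $vp(y)u_0^d>1$. Whp $N(u_0)\ge m$, so both integrands vanish beyond $u_0$. On $[0,u_0]$, apply bounded convergence to their expected absolute difference.

Conditioning on $Z_1=y$ changes $N(u)$ by at most one, so (4) still holds. Integrating over $y$ gives $f(Z_1)-g(p(Z_1))\to0$ in probability. By symmetry and Markov's inequality, for each $\eta>0$,
$$
\#\{j:|f(Z_j)-g(p(Z_j))|\ge\eta\}=o_{\mathbb P}(K). \tag{5}
$$
Finally, for every $a>0$,
$$
\Pr(KR_1(y)^d>a)=\Bigl(1-\frac{avp(y)+o(1)}K\Bigr)^K\to e^{-avp(y)}.
$$
Thus $KR_1(y)^d$ has an exponential limit law, and
$$
\log\bigl(K^{1/d}R_1(y)\bigr)=O_{\mathbb P}(1). \tag{6}
$$

**Step 2: The score is a nearby rank.** Call a sample *near* if it lies within $wR_1(y)$ of $y$. Let $r_-$ and $r_+$ be the smallest and largest ranks of near samples. The weights $w^{r/K}$ lie in $[1,w]$, so a near sample attains the minimum in the definition of $T$. The nearest sample is itself near. Therefore
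$$
w^{r_-/K}R_1(y)\le\min_r w^{r/K}\|y-Z_{(r)}\|\le w^{r_+/K}R_1(y).
$$
By (6) and $\log w\to\infty$,
$$
r_-/K-o_{\mathbb P}(1)\le T(x,y)\le r_+/K+o_{\mathbb P}(1). \tag{7}
$$

**Step 3: Counting ranks.** Each $R_j$ is $1$-Lipschitz, and hence so is $\bar R_m$. All near samples $Z$ therefore satisfy
$$
|f(Z)-f(y)|\le\frac{w}{m^{1/d}}\,K^{1/d}R_1(y)=o_{\mathbb P}(1).
$$
By (4), their $f$-values converge to $g(p(y))$ simultaneously. Let $\theta$ be the midpoint of $g(p(y))$ and $g(s)$. Note that $\#\{j:p(Z_j)\ge s\}=KG(s)+o_{\mathbb P}(K)$.

If $p(y)>s$, then whp every near sample has $f<\theta$. By (5), all but $o_{\mathbb P}(K)$ samples with $p<s$ have $f>\theta$, and so are ranked after every near sample. Hence $r_+/K\le G(s)+o_{\mathbb P}(1)$.

If $p(y)<s$, then whp every near sample has $f>\theta$. By (5), all but $o_{\mathbb P}(K)$ samples with $p\ge s$ have $f<\theta$, and so are ranked before every near sample. Hence $r_-/K\ge G(s)-o_{\mathbb P}(1)$.

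Both claims now follow from (7). ∎

### A.3 Proof of Theorem 3.3

Let $\hat u$ be the $k$-th smallest of the calibration values $T(X_i,Y_i)$. By (3), $\log_w(K^{1/d}cS)$ lies between $T-\log_w2$ and $T$. The same holds for the corresponding order statistics. Thus, as subsets of $\mathcal Y$,
$$
\{T(x,\cdot)\le\hat u-\log_w2\}\subseteq\hat{\mathcal C}(x)\subseteq\{T(x,\cdot)\le\hat u+\log_w2\}, \tag{8}
$$
where $\log_w2\to0$.

For regular $x$, write $\tau=\tau(x)$. The function $G_x$ equals $1-\alpha$ at $\tau$, and is continuous there because the level set is null. Moreover, whenever $0<s<\tau<s'$,
$$
G_x(s')<1-\alpha<\Pr\bigl(p(Y\mid x)>s\mid X=x\bigr)\le G_x(s). \tag{9}
$$
The first inequality holds because $\tau$ is the largest cutoff. For the second, continuity and connectedness make $\{s<p(\cdot\mid x)<\tau\}$ a nonempty relatively open subset of $\mathcal Y$. It therefore has positive probability.

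**Step 1: The threshold.** Fix $\varepsilon>0$. For each regular $x$, choose $s<\tau<s'$ with $G_x(s)<1-\alpha+\varepsilon$ and $G_x(s')>1-\alpha-\varepsilon$. Apply Proposition 3.2 on $\{p>s\}$ and on $\{p<s'\}$. Integrating over $y$ and using (9) gives
$$
\begin{aligned}
\liminf\Pr\bigl(T(X,Y)\le1-\alpha+\varepsilon\mid X=x\bigr)&>1-\alpha,\\
\liminf\Pr\bigl(T(X,Y)>1-\alpha-\varepsilon\mid X=x\bigr)&>\alpha.
\end{aligned}
$$
By Fatou's lemma, both strict inequalities also hold without conditioning on $X$. For every $K$, the calibration frequencies of these two events have variance at most $1/(4n_2)$. Since $k/n_2\to1-\alpha$, Chebyshev's inequality gives $|\hat u-(1-\alpha)|\le\varepsilon$ whp. Hence $\hat u\to1-\alpha$ in probability.

**Step 2: The set.** Fix a regular $x$. Almost every $y\in\mathcal Y$ satisfies Proposition 3.2 and has $p(y\mid x)\ne\tau$. For such $y$, choose a level $s$ strictly between $p(y\mid x)$ and $\tau$.

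If $y\in L(x)$, then $G_x(s)<1-\alpha$ by (9). Proposition 3.2, Step 1 and (8) give $y\in\hat{\mathcal C}(x)$ whp. If $y\notin L(x)$, then $G_x(s)>1-\alpha$, and the same facts give $y\notin\hat{\mathcal C}(x)$ whp. By bounded convergence,
$$
\mathbb E\,\mu\bigl(\hat{\mathcal C}(x)\triangle L(x)\bigr)
=\int_{\mathcal Y}\Pr\bigl(y\in\hat{\mathcal C}(x)\triangle L(x)\bigr)\,dy\to0.\qquad∎
$$

### A.4 Proof of Theorem 4.1(a)

Write $n=n_1$ and $M=1+\alpha/2$. Then $1/2\le p\le M$ and $M(1-\alpha)<1$. Also, $L=[b,1]$ for some $b\in(0,1)$.

Let $\delta_i=\min_rE_{i,r}$, attained at rank $\rho_i$. The pairs $(\delta_i,\rho_i)$ are i.i.d. and independent of the samples generated at test time. Since $Y_i$ is independent of its own samples, for every interval $I$ and every $s\ge0$,
$$
\Pr(E_{i,r}\in I)\le2M\mu(I),\qquad \Pr(\delta_i>s)\le e^{-Ks/2}. \tag{10}
$$

**Step 1: Solving the program.** By (10), $K\delta_i$ has mean at most $2$ and bounded variance. Hence $\sum_i\delta_i\le3n/K$ whp. Covering every point by its nearest sample is feasible, so $\sum_rQ_r\le3n/K$ whp.

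By (10) again, the probability that some rank $r$ has $E_{i,r}\le3n/K$ for two different indices $i$ is at most
$$
Kn^2(6Mn/K)^2=O(n^4/K)\to0.
$$
So whp the $\rho_i$ are distinct, and each rank covers at most one exploration point. Covering point $i$ then costs at least $\delta_i$, and these costs add. The distances are almost surely distinct. Therefore the optimizer sets $Q_{\rho_i}=\delta_i$ for the $\lceil(1-\alpha)n\rceil$ smallest $\delta_i$, and sets all other radii to zero.

**Step 2: The selected ranks are spread out.** For a constant $a>0$, call $i$ *good* if $a<K\delta_i\le2a$. Put $\pi_r=\Pr(i\text{ is good},\ \rho_i=r)$. By (10), $\pi_r\le2Ma/K$. Also,
$$
\sum_r\pi_r\to\int_0^1p\,(e^{-2ap}-e^{-4ap})\,dy=2a\int_0^1p^2\,dy+O(a^2).
$$
Since $\int p^2\ge1>M(1-\alpha)$, we can fix $a,\eta>0$ such that $4Ma<1-\alpha$ and
$$
\lim\sum_r\pi_r>2Ma(1-\alpha)+\eta. \tag{11}
$$
A union bound gives $\Pr(K\delta_i\le2a)\le4Ma<1-\alpha$. Thus whp every good index is selected in Step 1.

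**Step 3: The set extends outside the HDR.** Suppose (2) holds. Then whp
$$
(1-b)/2\le\mu(\hat{\mathcal C})\le2\hat t\sum_rQ_r\le6\hat tn/K.
$$
Every good index therefore has final radius $\hat t\delta_i\ge\kappa/n$, where $\kappa=a(1-b)/12$.

Divide $[0,b)$ into $J=\lceil n/\kappa\rceil$ equal cells. Let $W$ be the union of the cells that contain the test-time sample $Z_{(\rho_i)}$ for some good $i$. Each cell has length at most $\kappa/n$, so $W\subseteq\hat{\mathcal C}\setminus L$ whp. Hence (2) forces $\mathbb E\mu(W)\to0$.

For a cell $I$, put $\pi(I)=\sum_{r:Z_{(r)}\in I}\pi_r$. The test-time samples have two properties whp.

- The number of samples in $L$ is $(1-\alpha+o_{\mathbb P}(1))K$. By (11) and $\pi_r\le2Ma/K$, this gives $\sum_I\pi(I)\ge\eta$.
- Every cell contains at most $2MK/J$ samples, since Chebyshev's inequality and a union bound give failure probability $O(J^2/K)\to0$. Hence $n\pi(I)\le4M^2a\kappa\le1$ for every cell.

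Condition on test-time samples with both properties. Cell $I$ is included in $W$ with probability $1-(1-\pi(I))^n\ge n\pi(I)/2$. The conditional mean of $\mu(W)$ is thus at least $bn\eta/(2J)$, which tends to $b\kappa\eta/2>0$. This contradicts $\mathbb E\mu(W)\to0$. ∎

### A.5 Proof of Theorem 4.1(b) and (c)

We use the Vapnik–Chervonenkis inequality [14, Chapters 3–4]. For $n\ge K$ i.i.d. observations and a class of sets of VC dimension at most $K$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{K\log(en/K)/n}$, where $C$ is universal.

**Lemma A.1.** *Suppose $X$ takes finitely many values, $K/n_1\to0$, and (2) holds at each value. Then $\tilde Q=\min(\hat t,1)\,Q$ satisfies $\mathbb E\mu(\mathcal C_{\tilde Q}(x)\triangle L(x))\to0$ at each value.*

*Proof.* For deterministic $q$, let $\Gamma(q)=\Pr(Y\in\mathcal C_q(X))$. The orthants $\{e\in\mathbb R^K:e_r>q_r\text{ for all }r\}$ have VC dimension at most $K$. Indeed, among $K+1$ points, choose one minimizer of each coordinate. Any such orthant containing the chosen points contains all $K+1$.

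Since $Q$ is feasible for (1), the VC inequality gives $\Gamma(Q)\ge1-\alpha-o_{\mathbb P}(1)$. By (2), $\Gamma(\hat tQ)\to1-\alpha$ in probability. The vector $\tilde Q$ is always one of these two, so
$$
\Pr(Y\in\mathcal C_{\tilde Q}(X))\ge1-\alpha-o(1).
$$
Also $\mathcal C_{\tilde Q}\subseteq\hat{\mathcal C}$, so (2) gives $\Pr(Y\in\mathcal C_{\tilde Q}(X)\setminus L(X))\to0$. As $\Pr(Y\in L(X))=1-\alpha$, it follows that $\Pr(Y\in\mathcal C_{\tilde Q}(X)\triangle L(X))\to0$. The densities are bounded below, which gives the claim. ∎

**Part (b).** Fix $0<\varepsilon<\min\{\alpha/4,(1-\alpha)/3\}$. Let $X\in\{0,1\}$ with $\Pr(X=1)=\alpha/2$. On $[0,1]$, take
$$
p(y\mid1)=\tfrac12+y,\qquad p(y\mid0)\propto e^{-\lambda y},
$$
with $\lambda$ so large that $\Pr(Y>\varepsilon\mid X=0)\le\varepsilon$.

Ranking only permutes the samples. Hence the average over $r$ of $\Pr(Z_{(r)}>\varepsilon\mid X=0)$ is at most $\varepsilon$, and some rank satisfies the same bound. Give that rank radius $\varepsilon$ and all others radius zero. This vector has coverage at least $1-\alpha/2-2\varepsilon>1-\alpha$, so it is feasible for (1) whp.

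Consequently $\sum_rQ_r\le\varepsilon$ and $\mu(\mathcal C_{\tilde Q}(1))\le2\varepsilon$ whp. But $p(\cdot\mid1)\le3/2$ gives $\mu(L(1))\ge2(1-\alpha)/3>2\varepsilon$. By Lemma A.1, (2) cannot hold at both inputs. ∎

**Part (c).** Here $L=\{y:b\le|y|\le1\}$ for some $b\in(0,1)$. A single ball of radius $2$ is feasible, so $\sum_r\tilde Q_r\le2$.

Condition on $\tilde Q$ and on the magnitudes $A_r=|Z_{(r)}|$ of the test-time samples. The density is symmetric and the ranking depends only on magnitudes, so the signs of the $Z_{(r)}$ are independent and fair.

If $\tilde Q_r\ge A_r+b$ for some $r$, then $\mathcal C_{\tilde Q}\supseteq[-b,b]$, and the symmetric difference has measure at least $2b$.

Otherwise, no ball with a negative center reaches $[b,1]$. A point $y\in[b,1]$ is then uncovered with probability $2^{-H(y)}$, where $H(y)=\#\{r:|y-A_r|\le\tilde Q_r\}$. Since $\int H\le2\sum_r\tilde Q_r\le4$, Jensen's inequality bounds the expected uncovered length from below:
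$$
\int_b^1 2^{-H(y)}\,dy\ge(1-b)\,2^{-4/(1-b)}.
$$
Combining the two cases, for every $K$,
$$
\mathbb E\mu(\mathcal C_{\tilde Q}\triangle L)\ge\min\bigl\{2b,\ (1-b)2^{-4/(1-b)}\bigr\}>0.
$$
By Lemma A.1, (2) fails. ∎
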